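\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\V#1{{\mathbf #1}}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\I{{\mathbf I}}
\def\trace{\operatorname{Tr}}
\newcommand{\sumn}[1]{\|#1\|_{\operatorname{sum}}}

\title{A sharp stability threshold for one-sided\\ Haar-butterfly preconditioning near the identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $B$ be a Haar-butterfly matrix of order $N=2^n$. Peca-Medlin and Trogdon found the distribution of the growth factor of $BA$ for $A=\I$. Without pivoting, its typical size is $N^{2+o(1)}$. We determine how far $A$ can be moved from the identity before this result fails, for Gaussian elimination without pivoting in exact arithmetic. The critical entrywise distance is $N^{-\gamma_*}$, where $\gamma_*=\frac12+\frac{2G}{\pi\ln 2}\approx1.3413$ and $G$ is Catalan's constant. The following statements hold with probability tending to one. If $\gamma>\gamma_*$, perturbations with entries of size at most $N^{-\gamma}$ change the growth factor only by a factor $1+o(1)$. If $\frac12<\gamma<\gamma_*$, an explicit positive definite matrix within that distance, with spectral condition number $1+o(1)$, has its growth factor raised from $1$ to $\exp(N^{\alpha+o(1)})$, where $\alpha=(\gamma_*-\gamma)/(\gamma_*-\frac12)$. No fixed matrix within that distance and with $\|A-\I\|_2\le\frac12$ gives a larger exponent. The lower bound also holds for two-sided Haar-butterfly preconditioning, with a unit lower triangular input.
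\end{abstract}

\section{Introduction and background}

Parker \cite{Pa95} proposed to avoid pivoting in Gaussian elimination by first multiplying a linear system by random butterfly matrices. Instead of factoring $A$, one applies Gaussian elimination without pivoting (GENP) to $\Omega_1A\Omega_2^T$, or to $BA$ in the one-sided version. For a matrix of order $N=2^n$, the multiplication takes $\mathcal O(N^2n)$ operations. Its usefulness depends on the growth factor $\rho$ of the product.

Peca-Medlin and Trogdon \cite{PT23} asked how much harm this preprocessing can do to a system whose growth factor is already minimal. Their test case, the \emph{na\"ive model}, is one-sided preconditioning of $A=\I$. They solved it for the Haar-butterfly matrices, which are Kronecker products of $n$ independent uniform plane rotations.

\begin{theorem}[\cite{PT23}]\label{thm:PT}
If $B$ is a Haar-butterfly matrix with angles $\theta_1,\dots,\theta_n$, then almost surely its GENP growth factor is $\rho(B)=\prod_{l=1}^n(1+\tan^2\theta_l)$. In particular, $\ln\rho(B)/\ln N\to2$ in probability.
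\end{theorem}

In their GENP experiments on this model, Haar-butterfly matrices had the smallest median growth and error of all the preconditioners tested, including Haar orthogonal matrices. It is natural to hope that Theorem~\ref{thm:PT} extends to other systems with minimal growth, at least in the weaker form of a polynomial bound. We show that it does not, and we find the radius around the identity at which it stops.

\subsection{Overview of results}

Section~\ref{sec:main} introduces the \emph{near-identity model} $BA$, where the entries of $A-\I$ have size at most $\varepsilon$. Let $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$ be Catalan's constant, and put
\begin{equation}\label{eq:constants}
\beta=\frac{2G}{\pi\ln2}\approx0.841267,\qquad \gamma_*=\frac12+\beta\approx1.341267 .
\end{equation}
For $\varepsilon=N^{-\gamma}$, the following hold with probability tending to one (Corollary~\ref{cor:phases}).
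\begin{enumerate}
\item If $\gamma>\gamma_*$, then $\rho(BA)=(1+o(1))\rho(B)$, even if $A$ is chosen after $B$ is known.
\item If $\frac12<\gamma<\gamma_*$, then an explicit positive definite $A$, which does not depend on $B$, has $\rho(A)=1$ and $\rho(BA)=\exp(N^{\alpha+o(1)})$, where $\alpha=(\gamma_*-\gamma)/\beta$.
\item In the same range, $\rho(BA)\le\exp(N^{\alpha+o(1)})$ for each fixed $A$ in the model with $\|A-\I\|_2\le\frac12$.
\end{enumerate}
For example, changing each entry of the identity by at most $1/N$ can raise the typical growth factor from $N^{2+o(1)}$ to more than $\exp(N^{0.4})$.

These statements follow from Theorem~\ref{thm:main}, which gives bounds in terms of the angles of $B$. It also yields a central limit theorem for $\ln\ln\rho$ and the probability of superpolynomial growth in the critical window. With a triangular input, the lower bound holds for two-sided preconditioning as well. We prove its sharpness only in the one-sided model. The proofs of these results are in Appendix~\ref{sec:proofs}.

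\subsection{Notation and preliminaries}

Throughout, $N=2^n$ and arithmetic is exact. The standard basis vectors are $\V e_1,\V e_2,\dots$, and $M_{[k]}$ is the leading $k\times k$ block of $M$. We write $\|M\|_{\max}=\max_{i,j}|M_{ij}|$ and $\sumn{M}=\sum_{i,j}|M_{ij}|$. The induced $\ell^p$ norm is $\|M\|_p$ and the Frobenius norm is $\|M\|_F$. The letter $C$ denotes an absolute constant that may increase from line to line, and $\Phi$ is the standard normal distribution function.

\subsection{Growth factors}

Let $M=LU$ be the GENP factorization, with intermediate matrices $M=M^{(1)},\dots,M^{(N)}=U$. Following \cite{PT23}, we use
\[
\rho(M)=\frac{\|L\|_{\max}\max_k\|M^{(k)}\|_{\max}}{\|M\|_{\max}}\ge1 .
\]
If a leading principal minor vanishes, we call $M$ \emph{block degenerate} and set $\rho(M)=\infty$. The standard error analysis calls for a number of bits of order $\log(N\rho)$; see \cite[Chapter 9]{Hi02}. We also use
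\[
\mu(M)=\max_{1\le k\le N}\|M_{[k]}^{-1}\|_2,
\]
with $\mu(M)=\infty$ in the block degenerate case. For the matrices considered here, $\mu$ and $\rho$ are polynomially related (Lemma~\ref{lem:mu}).

\subsubsection{Previous results on randomized preconditioning}

The exact computations of \cite{PT23} have been extended in two directions. Peca-Medlin \cite{PM24} treated complete pivoting for suitably ordered angles. Gunawan, Peca-Medlin and Zhong \cite{GPZ26} found the partial pivoting factorization of nonsimple scalar butterfly matrices. Both results factor the butterfly matrix itself, so the input is still $A=\I$.

For dense multipliers, the input hardly matters. Demmel, Grigori and Rusciano \cite{DGR23} proved that two-sided Haar orthogonal preconditioning gives expected logarithmic growth $\mathcal O(\log N)$. Urschel \cite[Theorem 1.2]{Ur26} proved that, for every nonsingular $A$ and Haar orthogonal $Q$, the factors of $QA$ satisfy
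\[
\max\{\|L\|_{\max},\|U\|_{\max}/\|QA\|_{\max}\}\le14N^{3/2}\sqrt{\log(eN)}/\delta
\]
with probability at least $1-\delta$. Thus the comparison with Haar orthogonal matrices in the na\"ive model is reversed on our inputs, by a superpolynomial factor.

The closest negative results we know concern other inputs or other forms of randomization. Pan and Zhao \cite{PZ17} showed that a random circulant multiplier can fail to stabilize GENP on a Fourier matrix. Lindquist, Luszczek and Dongarra \cite{LLD24} report test matrices whose leading blocks remain ill conditioned after a butterfly transformation. Shah and Urschel \cite{SU26} obtained nearly exponential growth for randomized partial pivoting. We know of no earlier superpolynomial lower bound for butterfly preconditioning near the identity.

Several ingredients are classical. The source of large growth is the exponentially large resolvent of a nilpotent shift \cite{RT92}. We make its entries small using Rudin--Shapiro signs \cite{Ru59}. The estimate below the threshold is in the spirit of componentwise perturbation theory for the $LU$ factorization \cite{Su92}. The upper bound above the threshold uses a determinant estimate of Fredholm--Carleman type and the standard minimum modulus argument for analytic functions \cite{Le96}.

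\subsection{Haar-butterfly matrices}

Write
\[
B(\theta)=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}=L_\theta U_\theta,\qquad
L_\theta=\begin{bmatrix}1&0\\-\tan\theta&1\end{bmatrix},\qquad
U_\theta=\begin{bmatrix}\cos\theta&\sin\theta\\0&\sec\theta\end{bmatrix},
\]
where the factorization requires $\cos\theta\ne0$. The \emph{simple scalar butterfly matrices}
\[
B=B(\theta_1)\otimes\cdots\otimes B(\theta_n)
\]
form an abelian group, in which angles add. We number the factors from the left, which reverses the order used in \cite{PT23}. A \emph{Haar-butterfly matrix} \cite{Tr19} has independent angles uniform on $[0,2\pi)$. Almost surely its GENP factors are $L_B=\bigotimes_lL_{\theta_l}$ and $U_B=\bigotimes_lU_{\theta_l}$.

The variables $t_l=\tan\theta_l$ are independent and standard Cauchy. Put
\[
w_l=1+|t_l|,\qquad W_m=w_1\cdots w_m,\qquad W_0=1 .
\]
The classical integrals $\int_0^1\frac{\ln(1+x)}{1+x^2}\,dx=\frac\pi8\ln2$ and $\int_0^1\frac{\ln x}{1+x^2}\,dx=-G$, together with the substitution $x\mapsto1/x$ on $(1,\infty)$, give
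\begin{equation}\label{eq:mean}
\E\ln w_l=\frac2\pi\int_0^\infty\frac{\ln(1+x)}{1+x^2}\,dx=\frac{\ln2}2+\frac{2G}\pi=\gamma_*\ln2 .
\end{equation}
We write $\sigma^2=\operatorname{Var}(\ln w_l)$, which is positive and finite.

\section{The impact of Haar-butterfly matrices near the identity}\label{sec:main}

\subsection{Near-identity model}

Let $n\ge8$ and $0<\varepsilon\le1/(2\sqrt N)$. Define
\[
\mathcal A(\varepsilon)=\{A\in\mathbb R^{N\times N}:\ \|A-\I\|_{\max}\le\varepsilon,\ \|A-\I\|_2\le\tfrac12\}.
\]
The second condition follows from the first when $\varepsilon\le1/(2N)$. Every matrix in $\mathcal A(\varepsilon)$ has positive definite symmetric part and $\mu(A)\le2$, so it needs no pivoting.

\subsubsection{The extremal inputs}\label{sec:construction}

Let $d\ge2$ be a power of two. The Hartley vectors $\V x_0,\dots,\V x_{d-1}$, with entries
\[
\V x_i(a)=\sqrt{2/d}\,\cos(2\pi ia/d-\pi/4),\qquad 0\le a<d,
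\]
are an orthonormal basis of $\mathbb R^d$. The Rudin--Shapiro signs $\eta_i=\pm1$ satisfy $|\sum_{i<p}\eta_iz^i|\le\sqrt{2p}$ whenever $|z|=1$ and $p$ is a power of two \cite{Ru59}. Define
\[
T_d=\frac{\sqrt d}2\sum_{i=0}^{d/2-1}\eta_i\V x_{i+1}\V x_i^T,\qquad
H=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad
J=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
\]
Let $r=\lceil\log_2n\rceil$ and $d_m=2^{n-r-m-1}$. With $\V e_m\in\mathbb R^{2^r}$, put
\begin{equation}\label{eq:E}
E_N=\sum_{m=1}^{n-r-2}J\otimes H^{\otimes(m-1)}\otimes J\otimes T_{d_m}\otimes\V e_m\V e_m^T .
\end{equation}
Our two inputs are
\[
A_\varepsilon=\I+\varepsilon E_N,\qquad \widehat A_\varepsilon=\I+\varepsilon(E_N+E_N^T).
\]
The first is unit lower triangular and the second is symmetric positive definite. Both belong to $\mathcal A(\varepsilon)$, lie within $\varepsilon\sqrt N/2$ of $\I$ in the spectral norm, and have growth factor exactly $1$ (Lemma~\ref{lem:inputs}).

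\subsubsection{Growth factors after preconditioning}\label{sec:results}

The size of the growth factor is governed by a first passage time for the products $W_m$. Define
\begin{equation}\label{eq:tau}
\tau=\min\{1\le m\le n:\ \varepsilon W_m2^{(n-m)/2}\ge1\},\qquad D=2^{n-\tau},
\end{equation}
with $\tau=n$ if the set is empty.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge8$, let $0<\varepsilon\le1/(2\sqrt N)$, and let $B$ be a Haar-butterfly matrix.
\begin{enumerate}
\item[(a)] Put $\delta=n^4\varepsilon W_n$. With probability at least $1-2/n$, the condition $\delta\le1/C$ implies
\[
\left|\frac{\rho(BA)}{\rho(B)}-1\right|\le C\delta\qquad\text{for all $A$ with }\|A-\I\|_{\max}\le\varepsilon .
\]
\item[(b)] For $A=A_\varepsilon$ or $A=\widehat A_\varepsilon$, with probability at least $1-4/n$,
\[
\ln\rho(BA)\ge\frac{D}{Cn^{22}}-n .
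\]
The same holds for $\ln\rho(\Omega_1A_\varepsilon\Omega_2^T)$ if $\Omega_1,\Omega_2$ are independent Haar-butterfly matrices and $D$ is computed from $B=\Omega_1\Omega_2^T$.
\item[(c)] For each fixed $A\in\mathcal A(\varepsilon)$, with probability at least $1-C/n$,
\[
\ln\rho(BA)\le Cn^9D .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For $A=\I+E$, the $k$th leading block of $BA$ is controlled by $\I+\Pi_kE$, where $\Pi_k$ is an oblique projection. The binary digits of $k$ express $\Pi_k$ as a sum of at most $n$ Kronecker products (Lemma~\ref{lem:Pi}). A Neumann series then gives (a).

For (b), the input cannot depend on the angles, but the step at which growth occurs can. Each factor $H$ in \eqref{eq:E} contributes $1-t_l$ or $1+t_l$, according to the corresponding digit of $k$. Since GENP passes through every $k$, at some step all these contributions equal $1+|t_l|$. The second factor $J$ removes the interaction with the earlier steps. What remains is $\I+\varepsilon\lambda T_{d_m}$, with $|\lambda|$ close to $W_m$. Its inverse is exponentially large in $d_m$ once $\varepsilon|\lambda|\sqrt{d_m}\ge4$. The last Kronecker factor lets one input contain every scale $m$.

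For (c), we split $\Pi_kE$ into a matrix of rank about $D$ and a matrix similar to one of Frobenius norm about $\sqrt D$. This bounds the determinant and cofactors of $\I+\Pi_kE$ from above. To bound the determinant from below, we multiply all the $t_l$ by one complex parameter $z$. At $z=0$ there is no preconditioning and the determinant is not too small. A minimum modulus estimate carries this bound to most real $z$ near $1$, where the scaled variables have a distribution comparable to the original one.
\end{proof}

\begin{corollary}[The two phases]\label{cor:phases}
Fix $\gamma>\frac12$, let $\varepsilon=N^{-\gamma}$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\gamma>\gamma_*$, then $\sup_{\|A-\I\|_{\max}\le\varepsilon}|\rho(BA)/\rho(B)-1|\to0$ in probability.
\item[(ii)] If $\gamma<\gamma_*$, put $\alpha=(\gamma_*-\gamma)/\beta$. For $A=A_\varepsilon$ or $A=\widehat A_\varepsilon$,
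\[
\frac{\ln\ln\rho(BA)-\alpha\ln N}{\sqrt n}
\]
converges in distribution to a centered normal variable with variance $(1-\alpha)\sigma^2/\beta^2$. Moreover, for every $\zeta>0$,
\[
\sup_{A\in\mathcal A(\varepsilon)}\P\bigl(\rho(BA)>\exp(N^{\alpha+\zeta})\bigr)\to0,\qquad
\P\bigl(\rho(\Omega_1A_\varepsilon\Omega_2^T)>\exp(N^{\alpha-\zeta})\bigr)\to1 .
\]
\end{enumerate}
\end{corollary}

Near the threshold, with probability tending to one, the growth factor of our inputs is either essentially that of the na\"ive model or superpolynomial.

\begin{corollary}[The critical window]\label{cor:window}
Fix $x\in\mathbb R$, let $\varepsilon=N^{-\gamma_*}e^{x\sigma\sqrt n}$, and let $A=A_\varepsilon$ or $A=\widehat A_\varepsilon$. For every $\zeta>0$ and $p>2$,
\[
\P\bigl(\rho(BA)>N^p\bigr)\to\Phi(x),\qquad
\P\bigl(|\rho(BA)/\rho(B)-1|\le\zeta\bigr)\to1-\Phi(x).
\]
\end{corollary}

\subsubsection{Discussion}

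\begin{remark}
A small rounding error in the preconditioned matrix does not remove the instability. Let $M$ be one of the products in Theorem~\ref{thm:main}(b). Its singular values lie in $[\frac34,\frac54]$. If $\|M'-M\|_2\le u$ and $1/\mu(M)\le u\le\frac14$, then some leading block of $M'$ has a singular value at most $2u$. Lemma~\ref{lem:mu} gives $\rho(M')\ge1/(16Nu)$.
\end{remark}

\begin{remark}\label{rem:twosided}
Part (a) also gives a stable range for the two-sided model. We have $\Omega_1(\I+E)\Omega_2^T=B(\I+\Omega_2E\Omega_2^T)$ and $\|\Omega_2E\Omega_2^T\|_{\max}\le\|\Omega_2\|_\infty^2\|E\|_{\max}$. By \eqref{eq:mean} and $\E\ln|\cos\theta|=-\ln2$, we have $\|\Omega_2\|_\infty^2=N^{2\beta-1+o(1)}$ in probability. So the two-sided analogue of Corollary~\ref{cor:phases}(i) holds for $\gamma>3\beta-\frac12\approx2.024$, and it fails for $\gamma<\gamma_*$.
\end{remark}

\subsection{Exact breakdown}

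Once $\varepsilon\ge2/N$, the spectral condition in Theorem~\ref{thm:main}(c) cannot be omitted, even for orthogonal inputs.

\begin{proposition}\label{prop:householder}
For $N\ge4$ there is a Householder reflector $A$ with $\|A-\I\|_{\max}=2/N$ such that $\Omega_1A\Omega_2^T$ is block degenerate for all simple scalar butterfly matrices $\Omega_1,\Omega_2$.
\end{proposition}

\begin{proof}
Let $X\in\mathbb R^{N/2\times2}$ have orthonormal columns and entries $\pm\sqrt{2/N}$. Put
\[
\V h=(\V e_1\otimes X\V e_2-\V e_2\otimes X\V e_1)/\sqrt2,\qquad A=\I-2\V h\V h^T .
\]
The entries of $\V h$ are $\pm N^{-1/2}$. Checking basis vectors shows that $A(\V v\otimes X\V a)=\V a\otimes X\V v$ for $\V v,\V a\in\mathbb R^2$. Up to orthogonal factors, the leading block of order $N/2$ of $\Omega_1A\Omega_2^T$ is $(\V u^T\otimes\I)A(\V v\otimes\I)$, where $\V u^T$ and $\V v^T$ are the first rows of the leftmost rotations of $\Omega_1$ and $\Omega_2$. This matrix sends $X\V a$ to $(\V u^T\V a)X\V v$, which vanishes for $\V a\perp\V u$.
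\end{proof}

Hence Parker's nondegeneracy theorem, quoted for random butterfly matrices in \cite[Theorem 1.1]{PT23}, does not hold for the Haar-butterfly ensemble. Parker's own ensemble has independent diagonal entries, and the proposition does not apply to it.

\subsection{Conclusions}

For GENP, the na\"ive model describes one-sided Haar-butterfly preconditioning on an entrywise ball of radius $N^{-\gamma_*+o(1)}$ around the identity. At any polynomially larger radius, the preconditioner can turn a positive definite system with growth factor $1$ into one with stretched exponential growth. Together with the two-sided lower bound, this rules out Haar-butterfly matrices as a general substitute for pivoting.

The results are asymptotic. We have not optimized the powers of $n$ in Theorem~\ref{thm:main}, and they are too large to give information at the sizes tested in \cite{PT23}. The critical exponent for the two-sided model remains open within the range of Remark~\ref{rem:twosided}. Our arguments use the Kronecker structure throughout and do not cover the nonsimple or diagonal butterfly ensembles.

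\appendix

\section{Linear algebra background}

We use the mixed-product rule $(X\otimes Y)(X'\otimes Y')=XX'\otimes YY'$. Rank, trace, and all the matrix norms introduced above are multiplicative over Kronecker products.

\subsection{Gaussian elimination}

For $0\le k<N$ with $M_{[k]}$ nonsingular, put
\begin{equation}\label{eq:schur}
S_k(M)=M-M(M_{[k]}^{-1}\oplus\V0)M,
\end{equation}
where $S_0(M)=M$. This is the Schur complement after $k$ steps, padded with zeros. Therefore $\max_k\|M^{(k)}\|_{\max}=\max_k\|S_k(M)\|_{\max}$. Row $k+1$ of $S_k(M)$ is row $k+1$ of $U$. Column $k+1$ of $S_k(M)$, divided by its diagonal entry, is column $k+1$ of $L$.

\begin{lemma}\label{lem:mu}
If the singular values of $M$ lie in $[\frac12,\frac32]$, then $\mu(M)/(8N)\le\rho(M)\le14N\mu(M)^2$.
\end{lemma}

\begin{proof}
We may assume that $M$ is not block degenerate. By \eqref{eq:schur}, $M_{[k]}^{-1}\oplus\V0=M^{-1}-M^{-1}S_kM^{-1}$. Hence
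\[
\mu\le2+4N\max_k\|S_k\|_{\max}\le2+6N\rho\le8N\rho .
\]
Conversely, $\mu\ge\frac23$, so $\|S_k\|_{\max}\le\frac32+\frac94\mu\le\frac92\mu$. Column $k$ of $L$ equals $M(M_{[k]}^{-1}\oplus\V0)\V e_k$, so $\|L\|_{\max}\le\frac32\mu$. Finally, $\|M\|_{\max}\ge1/(2\sqrt N)$.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $B$ and $B_{[k]}$ be nonsingular, and let $A=\I+E$. Put $\Pi=(B_{[k]}^{-1}\oplus\V0)B$ and $\Pi^c=\I-\Pi$. Then $\det(BA)_{[k]}=\det B_{[k]}\det(\I+\Pi E)$. If this is nonzero, then
\begin{align}
(BA)_{[k]}^{-1}\oplus\V0&=(\I+\Pi E)^{-1}\Pi B^{-1},\label{eq:inverse}\\
S_k(BA)&=B\Pi^c+B\Pi^cE(\I+\Pi E)^{-1}\Pi^c .\label{eq:update}
\end{align}
\end{lemma}

\begin{proof}
Let $P$ consist of the first $k$ columns of $\I$, and let $X=B_{[k]}^{-1}P^TB$. Then $\Pi=PX$ and $(BA)_{[k]}=B_{[k]}(\I+XEP)$. The first two claims follow from $\det(\I+XEP)=\det(\I+PXE)$ and $P(\I+XEP)^{-1}=(\I+PXE)^{-1}P$. Since $\Pi A=(\I+\Pi E)-\Pi^c$, we then have
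\[
S_k(BA)=BA\bigl(\I-(\I+\Pi E)^{-1}\Pi A\bigr)=BA(\I+\Pi E)^{-1}\Pi^c .
\]
Substituting $A=(\I+\Pi E)+\Pi^cE$ gives \eqref{eq:update}.
\end{proof}

\subsection{Determinant estimates}

\begin{lemma}\label{lem:det}
Let $X',X''\in\mathbb C^{N\times N}$ satisfy $\sum_i\max_j|X'_{ij}|\le s$, $\operatorname{rank}X''\le d$ and $\|X''\|_2\le\Gamma$. Then
\[
\ln|\det(\I+X'+X'')|\le2(s+1)^2+d+d\ln\bigl(N(s+2)(1+\Gamma)\bigr).
\]
\end{lemma}

\begin{proof}
Let $p_i=1/N+\max_j|X'_{ij}|$ and $p=\sum_ip_i$, so $1\le p\le s+1$. With $\Delta=\operatorname{diag}(\sqrt{p_i})$, put $Y'=\Delta^{-1}X'\Delta$ and $Y''=\Delta^{-1}X''\Delta$. Then $|Y'_{ij}|\le\sqrt{p_ip_j}$, and
\[
\|Y'\|_F\le p,\qquad|\trace Y'|\le p,\qquad\|Y''\|_2\le\sqrt{Np}\,\Gamma .
\]
A unitary similarity preserves these bounds, so we may assume that only the first $d'\le d$ columns of $Y''$ are nonzero. The first $d'$ columns of $\I+Y'+Y''$ have length at most $1+p+\sqrt{Np}\,\Gamma\le N(s+2)(1+\Gamma)$. For $i>d'$, column $i$ has length at most $\exp(\operatorname{Re}Y'_{ii}+\frac12\|Y'\V e_i\|_2^2)$. By Cauchy--Schwarz,
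\[
\sum_{i>d'}\Bigl(\operatorname{Re}Y'_{ii}+\tfrac12\|Y'\V e_i\|_2^2\Bigr)\le p+\sqrt d\,p+\tfrac12p^2\le2p^2+d .
\]
Hadamard's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:minmod}
Let $f$ be a polynomial with $|f(0)|\ge e^{-q}$ and $|f(z)|\le e^q$ for $|z|\le1+2/n$. If $x\in[0,1]$ is at distance at least $N^{-4}$ from every zero of $f$, then $\ln|f(x)|\ge-Cn^2q$.
\end{lemma}

\begin{proof}
Let $R=1+1/n$, and let $z_1,\dots,z_\nu$ be the zeros in $|z|<R$, with multiplicity. Jensen's formula gives $\nu\ln\frac{n+2}{n+1}\le2q$, so $\nu\le2(n+2)q$. Write
\[
f(z)=g(z)\prod_{j=1}^\nu\frac{R(z-z_j)}{R^2-\bar z_jz}.
\]
In $|z|<R$, the function $g$ is analytic, has no zeros, and satisfies $|g|\le e^q$ by the maximum principle. Also $|g(0)|\ge e^{-q}$. Harnack's inequality for $q-\ln|g|$ gives
\[
q-\ln|g(x)|\le\frac{R+1}{R-1}\,2q=(4n+2)q .
\]
Each of the $\nu$ factors in the product has modulus at least $|x-z_j|/(R+1)\ge N^{-4}/3$ at $x$. The claim follows.
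\end{proof}

\section{Proofs for Section~\ref{sec:results}}\label{sec:proofs}

We begin with a formula for the projections $\Pi_k=(B_{[k]}^{-1}\oplus\V0)B$. Define
\[
Z_0(t)=\begin{bmatrix}1&t\\0&0\end{bmatrix},\qquad Z_1(t)=\I-Z_0(t)=\begin{bmatrix}0&-t\\0&1\end{bmatrix}.
\]
Both have rank one, and $\sumn{Z_b(t)}=1+|t|$.

\begin{lemma}\label{lem:Pi}
Let $B$ be a simple scalar butterfly matrix with all $\cos\theta_l\ne0$. Let $k=\sum_{l=1}^nk_l2^{n-l}$, where $k_l\in\{0,1\}$. Then
\begin{equation}\label{eq:Pi}
\Pi_k=\sum_{i:\,k_i=1}Z_{k_1}(t_1)\otimes\cdots\otimes Z_{k_{i-1}}(t_{i-1})\otimes Z_0(t_i)\otimes\I_{2^{n-i}} .
\end{equation}
The term with index $i$ has rank $2^{n-i}$ and $\sumn{\cdot}$ norm $2^{n-i}W_i$.
\end{lemma}

\begin{proof}
Let $P_k=\I_k\oplus\V0$. Triangularity gives $B_{[k]}^{-1}\oplus\V0=U_B^{-1}P_kL_B^{-1}$, so $\Pi_k=U_B^{-1}P_kU_B$. Group the integers $0\le j<k$ by the first binary digit in which $j$ differs from $k$. This shows that $P_k$ is the right side of \eqref{eq:Pi} with all $t_l=0$. Now use $U_\theta^{-1}Z_b(0)U_\theta=Z_b(\tan\theta)$.
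\end{proof}

Write $c_l=\cos\theta_l$ and $\xi_l=c_l^2w_l$, and put $\Lambda_m=\sum_{i=0}^m2^{n-i}W_i$.

\begin{lemma}\label{lem:event}
Let $\mathcal E$ be the event that, for all $0\le i\le j\le n$,
\begin{equation}\label{eq:event}
W_j\ge n^{-2}2^{j-i}W_i\qquad\text{and}\qquad\prod_{i<l\le j}\xi_l\le n^2 .
\end{equation}
Then $\P(\mathcal E)\ge1-2/n$. On $\mathcal E$, we have $\Lambda_m\le n^32^{n-m}W_m$ for $m<n$, and $\sumn{\Pi_k}\le n^3W_n$ for $k<N$.
\end{lemma}

\begin{proof}
The symmetry between sine and cosine gives
\[
\E\frac2{w_l}=\E\frac{2|\cos\theta_l|}{|\cos\theta_l|+|\sin\theta_l|}=1 .
\]
Also $\E\xi_l=\E(\cos^2\theta_l+|\cos\theta_l\sin\theta_l|)=\frac12+\frac1\pi<1$. For fixed $i$, the products $\prod_{i<l\le j}(2/w_l)$ and $\prod_{i<l\le j}\xi_l$ are therefore nonnegative supermartingales in $j$, starting at $1$. By the maximal inequality, each ever exceeds $n^2$ with probability at most $n^{-2}$. Summing over $0\le i<n$ bounds the probability of $\mathcal E^c$. The last two claims follow by summing the inequalities $2^{n-i}W_i\le n^22^{n-j}W_j$ over $i$.
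\end{proof}

\subsection{Stability below the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Work on $\mathcal E$, and suppose that $\delta$ is at most a small absolute constant. Let $A=\I+E$ with $\|E\|_{\max}\le\varepsilon$. Since $\varepsilon N\le n^2\varepsilon W_n<1$, the matrix $A$ is nonsingular.

Fix $0\le k<N$ and write $\Pi=\Pi_k$. We have
\[
\|E(\Pi E)^j\|_{\max}\le\varepsilon(\varepsilon\sumn{\Pi})^j\le\varepsilon2^{-j}.
\]
Thus the Neumann series for $(\I+\Pi E)^{-1}$ converges, and $\|E(\I+\Pi E)^{-1}\|_{\max}\le2\varepsilon$. Since $S_k(B)=B\Pi^c$, equation \eqref{eq:update} gives
\begin{equation}\label{eq:entry}
\bigl|(S_k(BA)-S_k(B))_{ij}\bigr|\le2\varepsilon\,\|(B\Pi^c)^T\V e_i\|_1\,\|\Pi^c\V e_j\|_1 .
\end{equation}
Put $Y_i=Z_{k_1}(t_1)\otimes\cdots\otimes Z_{k_i}(t_i)\otimes\I$, with $Y_0=\I$. By \eqref{eq:Pi}, $\Pi=\sum_ik_i(Y_{i-1}-Y_i)$. Hence $\Pi^c$ is a combination of $Y_0,\dots,Y_n$ with coefficients in $\{0,\pm1\}$.

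Let $a_l=\max(1,|t_l|)$. For a single Kronecker factor, omitting the index $l$, we have
\begin{gather*}
\|B(\theta)\|_\infty=|c|w,\qquad\|B(\theta)Z_0\|_\infty=|c|aw,\qquad\|B(\theta)Z_1\|_\infty=1/|c|,\\
\|Z_0\|_1=a,\qquad\|Z_1\|_1=w,\qquad c^2a^2\le1\le a\xi .
\end{gather*}
We treat the three quantities in the definition of $\rho$ in turn.

\emph{The intermediate matrices.} The product $\|BY_i\|_\infty\|Y_j\|_1$ splits into $n$ factors. The factor with index $l$ is at most $\xi_lw_l/|c_l|$ if $i<l\le j$, and at most $w_l/|c_l|$ otherwise. By \eqref{eq:event} and \eqref{eq:entry},
\[
\|S_k(BA)-S_k(B)\|_{\max}\le2\varepsilon(n+1)^2n^2W_n\prod_l|c_l|^{-1}\le8\delta\prod_l|c_l|^{-1}.
\]
The last pivot of $B$ has modulus $\prod_l|c_l|^{-1}$. So the relative change in $\max_k\|S_k\|_{\max}$ is at most $8\delta$.

\emph{The lower triangular factor.} Let $u=\prod_{k_l=0}c_l\prod_{k_l=1}c_l^{-1}$ be pivot $k+1$ of $B$. Row $k+1$ of $B\Pi^c$ is row $k+1$ of $U_B$, with $\ell^1$ norm $|u|\prod_{k_l=0}w_l$. The column $\Pi^c\V e_{k+1}=uU_B^{-1}\V e_{k+1}$ has $\ell^1$ norm $\prod_{k_l=1}w_l$. By \eqref{eq:entry}, the relative change in the pivot is at most $2\varepsilon W_n$.

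The quantity $|u|^{-1}\|BY_i\|_\infty\prod_{k_l=1}w_l$ also splits into $n$ factors. For $l\le i$, the factor is $a_lw_l$ or $w_l$. For $l>i$, it is $w_l$ or $w_l\xi_l$, and both are at most $a_lw_l\xi_l$. The quantity is therefore at most $n^2W_n\prod_la_l=n^2W_n\|L_B\|_{\max}$. By \eqref{eq:entry}, the entries in column $k+1$ of $S_k$ change by at most $C\delta|u|\,\|L_B\|_{\max}$. After division by the pivot, each entry of $L$ changes by at most $C\delta\|L_B\|_{\max}$.

\emph{The initial matrix.} We have $\|BE\|_{\max}\le\varepsilon\|B\|_\infty=\varepsilon W_n\prod_l|c_l|\le\delta\|B\|_{\max}$.

All three quantities change by a factor $1+\mathcal O(\delta)$, and so does $\rho$.
\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{lem:T}
We have $\|T_d\|_{\max}\le1$ and $\|T_d\|_2=\sqrt d/2$. If $z$ is real and $|z|\sqrt d\ge4$, then $\|(\I+zT_d)^{-1}\|_2\ge2^{d/2}$.
\end{lemma}

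\begin{proof}
The product $\V x_{i+1}(a)\V x_i(b)$ is $1/d$ times a sum of two cosines whose arguments are affine in $i$. After multiplication by $\eta_i$ and summation over $i<d/2$, each cosine contributes at most $\sqrt d$ in modulus, by the Rudin--Shapiro bound. So every entry of $T_d$ has modulus at most $\frac{\sqrt d}2\cdot\frac{2\sqrt d}d=1$.

In the Hartley basis, $T_d$ is $\sqrt d/2$ times a signed nilpotent shift, which gives its spectral norm. The coefficient of $\V x_{d/2}$ in $(\I+zT_d)^{-1}\V x_0$ has modulus $(|z|\sqrt d/2)^{d/2}$.
\end{proof}

\begin{lemma}\label{lem:inputs}
For $A=A_\varepsilon$ or $A=\widehat A_\varepsilon$, we have $\|A-\I\|_{\max}\le\varepsilon$, $\|A-\I\|_2\le\varepsilon\sqrt N/2\le\frac14$ and $\rho(A)=1$.
\end{lemma}

\begin{proof}
The terms of \eqref{eq:E} occupy disjoint rows and columns. Each has entries of modulus at most $1$ and spectral norm $2^{(m-1)/2}\sqrt{d_m}/2\le\sqrt N/2$. So $E_N$ obeys the same bounds. So does $E_N+E_N^T$, since $E_N$ is supported in the lower left block of order $N/2$.

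The Schur complements of $A_\varepsilon$ are its trailing blocks and its $L$ factor is $A_\varepsilon$, so $\rho(A_\varepsilon)=1$. The Schur complements of $\widehat A_\varepsilon$ are symmetric with eigenvalues in $[\frac34,\frac54]$. Their diagonal entries lie in $[\frac34,1]$ and their other entries have modulus at most $\frac14$. Thus $\rho(\widehat A_\varepsilon)=1$.
\end{proof}

The main step is deterministic.

\begin{proposition}\label{prop:lower}
Let $\Omega_1=\bigotimes_lB(\phi_l)$, $\Omega_2=\bigotimes_lB(\psi_l)$ and $\theta_l=\phi_l-\psi_l$, with all $\cos\theta_l\ne0$. For $1\le m\le n-r-2$, put
\[
\lambda=g_1g_{m+1}\prod_{l=2}^mw_l,\qquad\text{where}\quad g_l=\frac{\sin\phi_l\cos\psi_l}{\cos\theta_l}.
\]
If $\varepsilon|\lambda|\sqrt{d_m}\ge4$, then for some $k<N/2$ the block $(\Omega_1A_\varepsilon\Omega_2^T)_{[k]}$ has a singular value at most $2^{-d_m/2}$.
\end{proposition}

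\begin{proof}
Write $d=d_m$ and $\Omega_i=\Omega_i'\otimes\Omega_i''\otimes\Omega_i'''$, with factors of orders $2^{m+1}$, $d$ and $2^r$. Put
\[
B'=\Omega_1'(\Omega_2')^T,\qquad K=\Omega_2'\bigl(J\otimes H^{\otimes(m-1)}\otimes J\bigr)(\Omega_2')^T .
\]
Let $\V u_l=B(\psi_l)\V e_2$ and $\V v_l=B(\psi_l)\V e_1$. Since $H=\sqrt2B(\pi/4)$ commutes with rotations,
\[
K=K'\otimes\V u_{m+1}\V v_{m+1}^T,\qquad K'=\V u_1\V v_1^T\otimes H^{\otimes(m-1)} .
\]
Using $Z_0(t_l)=\V e_1\V e_1^TB(\theta_l)/\cos\theta_l$, we find
\begin{equation}\label{eq:traces}
\V v_l^T\V u_l=0,\quad\V v_l^TZ_0(t_l)\V u_l=g_l,\quad\trace(Z_0(t_l)H)=1-t_l,\quad\trace(Z_1(t_l)H)=1+t_l .
\end{equation}

Set $b_1=0$. For $2\le l\le m$, set $b_l=1$ if $t_l>0$ and $b_l=0$ otherwise. Let $q<2^m$ be the integer with binary digits $b_1,\dots,b_m,1$, and let $\Pi_q$ be the corresponding projection for $B'$. By Lemma~\ref{lem:Pi}, for some matrix $X$ of order $2^m$,
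\[
\Pi_q=X\otimes\I_2+Z\otimes Z_0(t_{m+1}),\qquad Z=Z_{b_1}(t_1)\otimes\cdots\otimes Z_{b_m}(t_m).
\]
The matrix $\Pi_qK=\Pi_q(K'\otimes\V u_{m+1})(\I\otimes\V v_{m+1}^T)$ has the same nonzero eigenvalues as
\[
(\I\otimes\V v_{m+1}^T)\,\Pi_q\,(K'\otimes\V u_{m+1})=g_{m+1}ZK' .
\]
Here the term containing $X$ vanishes by \eqref{eq:traces}. The right side has rank at most one, and its trace is $\lambda\ne0$, again by \eqref{eq:traces}. So there is a real unit vector $\V y$ with $\Pi_qK\V y=\lambda\V y$. This vector lies in the range of $\Pi_q$, so it is supported on the first $q$ coordinates. By the definition of $\Pi_q$, the vectors $B'K\V y$ and $\lambda B'\V y$ agree in those coordinates.

By Lemma~\ref{lem:T}, there is a unit vector $\V x$ with $\|(\I+\varepsilon\lambda T_d)\V x\|_2\le2^{-d/2}$. The unit vector $\V z=\V y\otimes\Omega_2''\V x\otimes\Omega_2'''\V e_m$ is supported on the first $k=qd2^r<N/2$ coordinates. Only the $m$th term of \eqref{eq:E} acts nontrivially on $\Omega_2^T\V z$, so
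\[
\Omega_1A_\varepsilon\Omega_2^T\V z=\bigl(B'\V y\otimes\Omega_1''\V x+\varepsilon B'K\V y\otimes\Omega_1''T_d\V x\bigr)\otimes\Omega_1'''\V e_m .
\]
In its first $k$ coordinates, this vector agrees with $B'\V y\otimes\Omega_1''(\I+\varepsilon\lambda T_d)\V x\otimes\Omega_1'''\V e_m$, whose length is at most $2^{-d/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We treat both models together, taking $\Omega_1=B$ and $\psi_l=0$ in the one-sided case. In both cases the $\theta_l$ are independent and uniform modulo $2\pi$. For a uniform angle, $\P(|\sin\phi|\le u)\le u$, and likewise for the cosine. So with probability at least $1-4/n$, the event $\mathcal E$ holds and $|\sin\phi_l|,|\cos\psi_l|\ge n^{-2}$ for every $l$. Then
\[
\frac{|g_l|}{w_l}=\frac{|\sin\phi_l\cos\psi_l|}{|\cos\theta_l|+|\sin\theta_l|}\ge\frac1{\sqrt2\,n^4},
\]
and hence $|\lambda|\ge W_m/(2n^8)$ in Proposition~\ref{prop:lower}, for every $m$.

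Note that $n\le2^r\le2n$. If $D<2^{22r+9}$, the claim follows from $\rho\ge1$ once $C$ is large. Otherwise $\tau<n$, so $\varepsilon W_\tau2^{(n-\tau)/2}\ge1$. Take $m=\tau+21r+7$. Then $d_m=2^{-22r-8}D\ge2$, so $m\le n-r-2$. By \eqref{eq:event},
\[
\varepsilon W_m\sqrt{d_m}\ge n^{-2}\,2^{21r+7}\,2^{-11r-4}\,\varepsilon W_\tau\sqrt D\ge8n^8 .
\]
Thus Proposition~\ref{prop:lower} applies and gives $\mu(\Omega_1A_\varepsilon\Omega_2^T)\ge2^{d_m/2}$. The matrices $BA_\varepsilon$ and $B\widehat A_\varepsilon$ have the same first $N/2$ columns, so in the one-sided case the same bound holds for $\mu(B\widehat A_\varepsilon)$. In each case Lemma~\ref{lem:mu} gives
\[
\ln\rho\ge\frac{\ln2}2d_m-\ln(8N)\ge\frac D{Cn^{22}}-n .\qedhere
\]
\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
Fix $A\in\mathcal A(\varepsilon)$ and $0\le m<n$, and put $Q=2^{n-m}+\varepsilon^2\Lambda_m^2$. With probability at least $1-C/N$, we have $\ln\mu(BA)\le Cn^3Q$.
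\end{proposition}

\begin{proof}
Let $E=A-\I$. We regard $\Pi_k$, $W_i$, $\Lambda_m$ and $Q$ as functions of $\V t=(t_1,\dots,t_n)$, and use \eqref{eq:Pi} to define $\Pi_k(\V t)$ for complex $\V t$. By \eqref{eq:inverse},
\begin{equation}\label{eq:mut}
\|(BA)_{[k]}^{-1}\|_2=\|(\I+\Pi_kE)^{-1}\Pi_k\|_2\qquad(1\le k<N),
\end{equation}
while $\|(BA)^{-1}\|_2=\|A^{-1}\|_2\le2$. So $\mu(BA)$ is also a function of $\V t$, which we denote by $\mu(\V t)$.

\emph{Step 1: upper bounds for determinants.} Fix a real $\V t$ with $W_n(\V t)\le N^6$. For $1\le k<N$, put
\[
X_k(z)=\Pi_k(z\V t)E,\qquad f_k(z)=\det(\I+X_k(z)).
\]
Each $f_k$ is a polynomial of degree at most $nN$. For $|z|\le1+2/n$, we have $W_i(z\V t)\le e^2W_i(\V t)$. Split $X_k(z)=X'+X''$, where $X'$ comes from the terms of \eqref{eq:Pi} with $i\le m$. The rank and norm formulas of Lemma~\ref{lem:Pi} give
\[
\sum_i\max_j|X'_{ij}|\le e^2\varepsilon\Lambda_m(\V t)\le N^C,\qquad\operatorname{rank}X''\le2^{n-m}-1,\qquad\|X''\|_2\le N^C .
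\]
Apply Lemma~\ref{lem:det} with $X''$ and with $X''+\V e_j\V e_i^T$. For $q=CnQ(\V t)$ with $C$ large, we obtain
\begin{equation}\label{eq:detupper}
|f_k(z)|\le e^q,\qquad|\det(\I+X_k(z)+\V e_j\V e_i^T)|\le e^q\qquad(|z|\le1+2/n)
\end{equation}
for all $i,j,k$.

\emph{Step 2: lower bounds for determinants.} We have $f_k(0)=\det(\I+E_{[k]})$. Each eigenvalue $\lambda$ of $E_{[k]}$ has $|\lambda|\le\frac12$, so $\ln|1+\lambda|\ge\operatorname{Re}\lambda-|\lambda|^2$. Since $\Lambda_m\ge N$,
\[
\ln|f_k(0)|\ge-|\trace E_{[k]}|-\|E_{[k]}\|_F^2\ge-\varepsilon N-\varepsilon^2N^2\ge-2Q(\V t)\ge-q .
\]
Call $x\in[1-1/n,1]$ \emph{good} if it is at distance at least $N^{-4}$ from all zeros of all the $f_k$. There are at most $nN^2$ such zeros, so the points that are not good have measure at most $2n/N^2$. For good $x$, Lemma~\ref{lem:minmod} gives $|f_k(x)|\ge e^{-Cn^2q}$ for every $k$. By \eqref{eq:detupper} and the identity
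\[
\bigl((\I+X_k(x))^{-1}\bigr)_{ij}=\frac{\det(\I+X_k(x)+\V e_j\V e_i^T)}{f_k(x)}-1,
\]
the entries of these inverses have modulus at most $e^{Cn^2q}$. Also $\|\Pi_k(x\V t)\|_2\le N^C$, so \eqref{eq:mut} gives $\ln\mu(x\V t)\le Cn^3Q(\V t)$. Since $W_i(x\V t)\ge x^nW_i(\V t)\ge W_i(\V t)/4$, we have $Q(\V t)\le16Q(x\V t)$. Hence, for an absolute constant $C_1$ and all good $x$, the point $x\V t$ lies outside the set
\[
\mathcal B=\{\V s\in\mathbb R^n:\ \ln\mu(\V s)>C_1n^3Q(\V s)\}.
\]

\emph{Step 3: removing the scaling.} Now let $\V t$ have independent standard Cauchy coordinates, and let $x$ be independent of $\V t$ and uniform on $[1-1/n,1]$. Since $\E\sqrt{w_l}\le1+\E\sqrt{|t_l|}=1+\sqrt2<4$, Markov's inequality gives $\P(W_n>N^6)\le1/N$. By Step 2,
\[
\P(x\V t\in\mathcal B)\le\frac1N+\frac{2n^2}{N^2}.
\]
Given $x$, the density of $xt_l$ at $u$ is
\[
\frac{x}{\pi(x^2+u^2)}\ge\frac x{\pi(1+u^2)}.
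\]
So the density of $x\V t$ is everywhere at least $x^n\ge\frac14$ times that of $\V t$. It follows that $\P(\V t\in\mathcal B)\le4\,\P(x\V t\in\mathcal B)\le C/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
With probability at least $1-C/n$, the event $\mathcal E$ holds together with the conclusion of Proposition~\ref{prop:upper} for every $0\le m<n$. Take $m=\tau-1$. Then $\varepsilon W_m2^{(n-m)/2}<1$, by \eqref{eq:tau} if $m\ge1$ and by $\varepsilon\sqrt N\le\frac12$ if $m=0$. Lemma~\ref{lem:event} gives $\varepsilon^2\Lambda_m^2\le n^62^{n-m}=2n^6D$. Thus $\ln\mu(BA)\le Cn^9D$, and Lemma~\ref{lem:mu} gives the bound for $\rho$.
\end{proof}

\subsection{The limit laws}

Put $g=\beta\ln2$ and $V_m=\ln(\varepsilon W_m2^{(n-m)/2})$. By \eqref{eq:mean}, $V_m$ is a random walk starting at $\ln(\varepsilon\sqrt N)$, whose steps have mean $g$ and variance $\sigma^2$. On $\mathcal E$, we have $V_j\ge V_i-2\ln n$ for $i\le j$. So for $1\le m<n$,
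\[
\P(V_m\ge0)\le\P(\tau\le m)\le\P(V_m\ge-2\ln n)+2/n .
\]
If $m<n$ and $m/n$ is bounded away from zero, the central limit theorem gives
\begin{equation}\label{eq:taulaw}
\P(\tau\le m)=\Phi\left(\frac{\ln(\varepsilon\sqrt N)+gm}{\sigma\sqrt m}\right)+o(1).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:phases}]
If $\gamma>\gamma_*$, then \eqref{eq:mean} and the law of large numbers give $n^4\varepsilon W_n\to0$ in probability. So (i) follows from Theorem~\ref{thm:main}(a).

If $\frac12<\gamma<\gamma_*$, then $0<\alpha<1$ and $\ln(\varepsilon\sqrt N)=-(1-\alpha)gn$. Take $m=\lfloor(1-\alpha)n+y\sqrt n\rfloor$ in \eqref{eq:taulaw}, for fixed $y\in\mathbb R$. This shows that $(\tau-(1-\alpha)n)/\sqrt n$ has a centered normal limit with variance $(1-\alpha)\sigma^2/g^2$. Since $\ln D=(n-\tau)\ln2$, the variable $(\ln D-\alpha\ln N)/\sqrt n$ has a centered normal limit with variance $(1-\alpha)\sigma^2/\beta^2$. In particular, $\ln D/\ln N\to\alpha$ in probability. The last two claims of (ii) now follow from Theorem~\ref{thm:main}(b) and (c). For the two extremal inputs, these bounds give $\ln\ln\rho(BA)=\ln D+\mathcal O(\ln n)$ with probability tending to one, which proves the limit law.
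\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
By the central limit theorem, $\P(n^5\varepsilon W_n\le1)\to1-\Phi(x)$. By Theorem~\ref{thm:main}(a), the second probability in the corollary has lower limit at least $1-\Phi(x)$.

Here $\ln(\varepsilon\sqrt N)=-gn+x\sigma\sqrt n$. Taking $m=n-\lceil n^{1/3}\rceil$ in \eqref{eq:taulaw} gives $\P(D\ge2^{n^{1/3}})\to\Phi(x)$. By Theorem~\ref{thm:main}(b), the first probability has lower limit at least $\Phi(x)$.

If both events occur, then $\rho(B)>N^p/(1+\zeta)$. This has probability tending to zero by Theorem~\ref{thm:PT}. The two probabilities therefore sum to at most $1+o(1)$, and both lower limits are limits.
\end{proof}

\end{document}
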